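\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times,fullpage,parskip}
\usepackage[authoryear,round]{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B.\arabic{lemma}}

\begin{document}

\title{A short proof for sparsity adaptive changepoint estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The ESAC algorithm of Moen, Glad and Tveten recovers the number and locations of mean changes in a high-dimensional Gaussian sequence, adapting to the sparsity of each change. We give a short and self-contained proof of this finite-sample guarantee, for the same algorithm and with smaller constants. A deterministic inequality compares the thresholded statistic at a changepoint with the same statistic computed from the noise alone. One null tail bound therefore controls both false detections and power, in the sparse and the dense regime. A packing argument replaces the induction over the recursive calls.
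\end{abstract}

\section{Introduction}

When many data streams are observed together, a change in mean may affect one of them, a few, or all. The signal strength needed to find the change depends on this sparsity, which is rarely known and may differ from one changepoint to the next. A method should therefore adapt to each changepoint separately.

\citet{moen} achieve this with their Efficient Sparsity Adaptive Changepoint estimator, ESAC. Its test statistic, a sum of thresholded and centred squares, is adapted from \citet{liu} and goes back to \citet{collier}. Its search combines the seeded intervals of \citet{kovacs} with the Narrowest-over-Threshold rule of \citet{baranowski}. \citet{pilliat} had obtained the same rates with a bottom-up procedure, together with a lower bound on the signal strength required. A more recent bottom-up method, with asymptotic guarantees, is due to \citet{maeng}.

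In this paper we reprove the main result on ESAC, Theorem 3.3 of \citet{moen}. Numbering and comparisons refer to the arXiv version of that article. The original proof, which is the only one we know of, takes an upper tail bound for the thresholded statistic from \citet{liu} and derives a separate lower tail bound. It treats the dense regime and the changing coordinates with the central and non-central chi-square inequalities of \citet{birge}. It ends with an induction which tracks the distances from the endpoints of each recursive call to the undiscovered changepoints.

We make three simplifications. First, the thresholded statistic differs from the squared Euclidean norm by a bounded amount in each coordinate. Adding a sparse signal to the noise thus has nearly the same effect on the two, and the study of power reduces to expanding a square. Second, the null bound that remains follows from one property of the $\chi^2_1$ law: its overshoot above any level is dominated by an exponential variable. A single Chernoff bound then covers both tails and all sparsities. Third, the intervals selected by ESAC form a greedy packing, and the theorem can be read off from this without any hypothesis on the intermediate calls. The only probability inequalities we take as known are Markov's inequality and the usual normal tail bound.

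Closest to our argument is the original one, whose overall plan we keep: exclude false detections, and find a short interval that detects each changepoint. That these two facts suffice for localization is an idea of \citet[Theorem 1]{pilliat}, who prove it for their own algorithm. Our choice of the short intervals follows \citet{moen}. They also use the pointwise bound behind our first simplification; what changes here is that we apply it to the data and to the noise at once. The use of exponential moments for the thresholded statistic, and the rounding of the sparsity down to a power of two, are from \citet{liu}. Counting disjoint significant intervals appears in \citet{fryzlewicz} and \citet{jang}, and the packing step is the familiar greedy argument from Vitali's covering lemma.

Section \ref{sec:model} sets out the model. Section \ref{sec:method} defines ESAC and states the theorem. The proof is in Appendix \ref{app:proof}, and its four lemmas are proved in Appendix \ref{app:lemmas}.

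As for notation, $[m]=\{1,\ldots,m\}$, $x\vee y=\max(x,y)$, and an upright $\ee$ is Euler's number. For vectors, $\norm{\cdot}_2$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $\norm{\cdot}_0$ counts non-zero entries. Time intervals consist of integers, so that $(s,e]=\{s+1,\ldots,e\}$ and $(s,e)=\{s+1,\ldots,e-1\}$. The diameter of a non-empty interval $(s,e)$ is $e-s-2$.

\section{Problem description}\label{sec:model}

The data are the $n\geq2$ vectors
\[
X_v=\mu_v+W_v\in\RR^p,\qquad v\in[n],
\]
with deterministic means $\mu_v$ and independent $W_v\sim\N_p(0,\sigma^2I)$, where $\sigma>0$ is known. They form the columns of $X=\mu+W\in\RR^{p\times n}$. The changepoints $0<\eta_1<\cdots<\eta_J<n$, with $J\geq0$, are the indices $v$ at which $\mu_v\neq\mu_{v+1}$. Put $\eta_0=0$ and $\eta_{J+1}=n$. The jump, size, sparsity and spacing of the $j$th change are
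\[
\theta_j=\mu_{\eta_j+1}-\mu_{\eta_j},\quad
\varphi_j=\norm{\theta_j}_2,\quad
k_j=\norm{\theta_j}_0,\quad
\Delta_j=\min(\eta_j-\eta_{j-1},\,\eta_{j+1}-\eta_j).
\]
Both $J$ and the locations are to be estimated.

\section{Method and results}\label{sec:method}

Sections \ref{sec:test} and \ref{sec:alg} recall the method of \citet{moen}.

\subsection{Single changepoint detection}\label{sec:test}

For integers $0\leq s<v<e\leq n$, the CUSUM vector of a matrix $Y$ with columns $Y_1,\ldots,Y_n$ is
\[
T^v_{(s,e]}(Y)=\left\{\frac{e-v}{(e-s)(v-s)}\right\}^{1/2}\sum_{i=s+1}^vY_i
-\left\{\frac{v-s}{(e-s)(e-v)}\right\}^{1/2}\sum_{i=v+1}^eY_i .
\]
The coefficients sum to zero and their squares sum to one. Hence $T^v_{(s,e]}(W/\sigma)\sim\N_p(0,I)$, and $T^v_{(s,e]}(\mu)=0$ if $(s,e)$ contains no changepoint.

Write $L=\log n$ and $D=(pL)^{1/2}$. Since $L$ is irrational, a positive integer $t$ is either \emph{sparse}, $t<D$, or \emph{dense}, $t>D$. Define
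\begin{equation}\label{eq:rate}
b(t)=\begin{cases}\log(\ee D^2/t^2),&t<D,\\0,&t>D,\end{cases}
\qquad
r(t)=\begin{cases}t\,b(t)\vee L,&t<D,\\D,&t>D.\end{cases}
\end{equation}
Note that $b(t)\geq1$ for sparse $t$. The threshold at sparsity $t$ is $a(t)=\{4b(t)\}^{1/2}$. For $a\geq0$ and $Z\sim\N(0,1)$, let $\nu_a=\EE(Z^2\mid|Z|\geq a)$, and for $x\in\RR$ and $y\in\RR^p$ let
\[
f_a(x)=(x^2-\nu_a)\mathbf{1}\{|x|\geq a\},\qquad F_t(y)=\sum_{i=1}^pf_{a(t)}(y_i).
\]
For dense $t$ this is simply $F_t(y)=\norm{y}_2^2-p$.

The grid $\cT$ consists of $p$ and those of $1,2,4,\ldots$ that lie below $D$. (The proof also allows adding $\lfloor D\rfloor$ when it is positive, or dropping the points above $p$, so the convention at the top of the grid is immaterial.) The penalized score with penalty function $\gamma$ is
\[
S^v_{\gamma,(s,e]}=\max_{t\in\cT}\left[F_t\{T^v_{(s,e]}(X/\sigma)\}-\gamma(t)\right].
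\]

\subsection{Estimation of multiple changepoints}\label{sec:alg}

The \emph{seeded intervals} depend on parameters $\alpha$ and $K$. Their half-lengths are the terms $l\leq n/2$ of the sequence $l_1=1$, $l_{i+1}=(l_i+1)\vee\lfloor\alpha l_i\rfloor$. For such an $l$, put $d_l=1\vee\lfloor l/K\rfloor$. The seeded intervals of half-length $l$ are the intervals $(v-l,v+l]$ whose centre $v$ is either $n-l$ or one of the numbers $l,l+d_l,l+2d_l,\ldots$ not exceeding $n-l$.

The theorem concerns two variants of ESAC, Algorithms 2 and 3 of \citet{moen}. In the first, a seeded interval $(s,e]$ is \emph{flagged} if $S^v_{\gamma,(s,e]}>0$ for some $v\in(s,e)$. In the second, it is flagged if this holds at its centre. Both start with a call on $(0,n]$, and a call on $(s,e]$ proceeds as follows.
\begin{enumerate}
\item If no flagged interval is contained in $(s,e]$, stop.
\item Among the shortest flagged intervals contained in $(s,e]$, \emph{select} one, $(s^*,e^*]$, and record an estimate $v^*\in(s^*,e^*)$. The interval and the estimate are chosen to maximize $S^{v^*}_{\lambda,(s^*,e^*]}$, where $\lambda$ is a second penalty function.
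\item Make calls on $(s,s^*+1]$ and $(e^*-1,e]$.
\end{enumerate}
The sorted estimates are denoted by $\widehat\eta_1<\cdots<\widehat\eta_{\widehat J}$.

\subsection{Theoretical results}

The following is Theorem 3.3 of \citet{moen}, with explicit constants.

\begin{theorem}\label{thm:main}
Fix $\gamma_0\geq36$, and set $C_1=32(\gamma_0+84)$ and $C_0=2C_1$. In the model of Section \ref{sec:model}, run either variant of ESAC with $\alpha\leq2$, $K\geq2$, $\gamma(t)=\gamma_0r(t)$ and an arbitrary $\lambda$. If
\begin{equation}\label{eq:snr}
\frac{\varphi_j^2\Delta_j}{\sigma^2}\geq C_0\,r(k_j)
\end{equation}
for every $j\in[J]$, then
\[
\PP\left\{\widehat J=J\ \text{ and }\ |\widehat\eta_j-\eta_j|\leq C_1\frac{\sigma^2}{\varphi_j^2}r(k_j)\ \text{ for all }j\in[J]\right\}>1-\frac1n .
\]
\end{theorem}

The original proof takes $\gamma_0\geq82$, $C_1=32\{\gamma_0+170+8(2\gamma_0+276)^{1/2}\}$ and $C_0=2C_1$. Theorem \ref{thm:main} thus covers every penalty allowed there, with smaller $C_0$ and $C_1$.

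Since the proof handles the changepoints one at a time, it also applies when some of them are weak. If \eqref{eq:snr} holds only for some $j$, we carry out the argument for those $j$ alone. With probability greater than $1-1/n$, we still get $\widehat J\leq J$, and each of those changepoints has its own estimate within the stated distance. \citet{pilliat} prove a guarantee of this kind for their procedure.

\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of the main result}\label{app:proof}

From now on we represent a seeded interval or a call $(s,e]$ by its set $(s,e)$ of candidate changepoints. This does not alter which seeded intervals are contained in which calls.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By rescaling, take $\sigma=1$. Put $\rho_j=C_1r(k_j)/\varphi_j^2$, so that \eqref{eq:snr} reads $2\rho_j\leq\Delta_j$.

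\textbf{Step 1.} We attach a deterministic seeded interval to each $\eta_j$. Let $l$ be the largest term of $(l_i)$ with $l\leq(\rho_j/2)\vee1$. As $l_{i+1}\leq2l_i$, we have $l>\rho_j/4$. Also $l\leq\Delta_j$, so $l\leq\eta_j\leq n-l$. The centres of the seeded intervals of half-length $l$ run from $l$ to $n-l$ with gaps at most $d_l$. One of them, $v$, therefore satisfies $|v-\eta_j|\leq\lfloor d_l/2\rfloor\leq l/4$.

The interval $I_j=(v-l,v+l)$ contains $\eta_j$ and has diameter $2l-2<\rho_j$, so it contains no other changepoint. The CUSUM vector of $X$ at its centre is then $\beta_j+Z_j$, where
\[
\beta_j=-\frac{l-|v-\eta_j|}{(2l)^{1/2}}\,\theta_j,\qquad Z_j=T^v_{(v-l,v+l]}(W).
\]
In particular $\norm{\beta_j}_0=k_j$, and
\begin{equation}\label{eq:signal}
\norm{\beta_j}_2^2\geq\frac{9l}{32}\varphi_j^2>\frac{\rho_j\varphi_j^2}{16}=2(\gamma_0+84)\,r(k_j).
\end{equation}

\textbf{Step 2.} Let $\mathcal E$ be the event on which
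\begin{align}
|F_t\{T^v_{(s,e]}(W)\}|&<36\,r(t)&&\text{for all $t\in\cT$ and $0\leq s<v<e\leq n$},\label{eq:noise}\\
\langle\beta_j,Z_j\rangle&\geq-3L^{1/2}\norm{\beta_j}_2&&\text{for all $j\in[J]$}.\label{eq:cross}
\end{align}
There are $\binom{n+1}{3}<n^3/6$ triples $(s,v,e)$, and each $\langle\beta_j,Z_j\rangle/\norm{\beta_j}_2$ is standard normal. Lemma \ref{lem:null} and the normal tail bound give
\[
\PP(\mathcal E^c)\leq\frac{n^3}{6}\cdot\frac4{n^4}+n\,\ee^{-9L/2}\leq\frac2{3n}+\frac1{4n}<\frac1n .
\]
The rest of the proof takes place on $\mathcal E$.

\textbf{Step 3.} On an interval with no changepoint, the CUSUM vectors of $X$ and $W$ agree, so all scores are negative by \eqref{eq:noise} and $\gamma_0\geq36$. Hence \emph{every flagged interval contains a changepoint}.

Next, take the $t\in\cT$ that Lemma \ref{lem:shift} provides for $\beta_j$. By that lemma, \eqref{eq:noise} and \eqref{eq:cross}, the score at the centre of $I_j$ is at least
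\begin{align*}
F_t(\beta_j+Z_j)-\gamma_0r(t)
&\geq\norm{\beta_j}_2^2-6L^{1/2}\norm{\beta_j}_2-(\gamma_0+48)\,r(t)\\
&\geq\tfrac34\norm{\beta_j}_2^2-(\gamma_0+84)\,r(t).
\end{align*}
The second line uses $6xy\leq36x^2+y^2/4$ and $L\leq r(t)$, see \eqref{eq:facts}. It is positive by \eqref{eq:signal} and $r(t)\leq\frac32r(k_j)$. Hence \emph{every $I_j$ is flagged}, in both variants.

\textbf{Step 4.} The selected intervals are disjoint by Lemma \ref{lem:pack}, and each contains a changepoint, so $\widehat J\leq J$. By the same lemma, $I_j$ meets a selected interval $\widehat I_j$ which, like $I_j$, has diameter less than $\rho_j$. All points of $\widehat I_j$ are thus at distance less than $2\rho_j\leq\Delta_j$ from $\eta_j$. Since $\widehat I_j$ contains a changepoint, it contains $\eta_j$ and no other.

It follows that $\widehat I_1,\ldots,\widehat I_J$ are distinct, so $\widehat J=J$. Being disjoint intervals, they lie in the same order as $\eta_1,\ldots,\eta_J$. Therefore $\widehat\eta_j\in\widehat I_j$, and $|\widehat\eta_j-\eta_j|<\rho_j$ for all $j$.
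\end{proof}

\subsection{Auxiliary lemmas}\label{app:lemmas}

The first two lemmas concern pure noise, and the last two are deterministic.

\begin{lemma}\label{lem:mgf}
Let $a\geq0$ and $Z\sim\N(0,1)$. Then $a^2\leq\nu_a\leq a^2+2$, and
\[
\log\EE\,\ee^{uf_a(Z)}\leq16u^2\ee^{-a^2/2}\qquad\text{for }|u|\leq1/4 .
\]
\end{lemma}

\begin{proof}
The density of $Z^2$ at $y>0$ is $\ee^{-y/2}$ times a decreasing function of $y$, so
\[
\PP(Z^2\geq y+x)\leq\ee^{-x/2}\,\PP(Z^2\geq y)\qquad\text{for }x,y\geq0 .
\]
Taking $y=0$ gives $q:=\PP(|Z|\geq a)\leq\ee^{-a^2/2}$. Let $U$ have the law of $Z^2-a^2$ given $|Z|\geq a$. Taking $y=a^2$ gives $\PP(U\geq x)\leq\ee^{-x/2}$, whence $0\leq\EE U^m\leq2^mm!$ for all integers $m\geq1$. As $\nu_a=a^2+\EE U$, the first claim follows. For $|u|\leq1/4$,
\[
\EE\,\ee^{uU}\leq1+u\EE U+\sum_{m\geq2}|2u|^m\leq1+u\EE U+8u^2\leq\ee^{u\EE U+8u^2}.
\]
Since $8u^2\leq1/2$, we conclude that
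\[
\EE\,\ee^{uf_a(Z)}=1-q+q\,\EE\,\ee^{u(U-\EE U)}\leq1+q(\ee^{8u^2}-1)\leq1+16qu^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:null}
If $Z\sim\N_p(0,I)$, then $\PP\{|F_t(Z)|\geq36\,r(t)\text{ for some }t\in\cT\}\leq4n^{-4}$.
\end{lemma}

\begin{proof}
Fix $t\in\cT$ and write $b=b(t)$, $r=r(t)$. From \eqref{eq:rate},
\begin{equation}\label{eq:facts}
L\vee b\leq r\qquad\text{and}\qquad pL\ee^{-b}\leq r^2 .
\end{equation}
Indeed, for sparse $t$ we have $r\geq tb\geq t\vee b$ and $pL\ee^{-b}=t^2/\ee$. For dense $t$ we have $b=0$ and $p>D$, so $r=D>L$.

Set $u=(L+b)/(8r)\leq1/4$. By independence, Lemma \ref{lem:mgf} with $a^2=4b$, and \eqref{eq:facts},
\[
\log\EE\,\ee^{\pm uF_t(Z)}\leq16u^2p\,\ee^{-2b}\leq\frac{(L+b)^2}{4L\ee^{b}}\leq\frac{L+b}{2}.
\]
The last step holds because $L>1/2$, so that $L+b\leq2L(1+b)\leq2L\ee^b$. Markov's inequality now gives
\[
\PP\{|F_t(Z)|\geq36r\}\leq2\ee^{-36ur+(L+b)/2}=2\ee^{-4(L+b)}\leq2n^{-4}\ee^{-b}.
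\]
It remains to see that $\sum_{t\in\cT}\ee^{-b(t)}\leq2$. The powers of two below $D$ contribute a geometric sum $\sum t^2/(\ee D^2)\leq4/(3\ee)$. The point $p$ contributes at most $1$, and $\lfloor D\rfloor$, if included, at most $1/\ee$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\beta\in\RR^p$ have $\norm{\beta}_0=k\geq1$. There is a $t\in\cT$ such that $r(t)\leq\frac32r(k)$ and
\[
F_t(\beta+z)\geq F_t(z)+\norm{\beta}_2^2+2\langle\beta,z\rangle-12\,r(t)\qquad\text{for all }z\in\RR^p .
\]
\end{lemma}

\begin{proof}
If $k$ is dense, take $t=p$. Then $r(t)=r(k)$ and $F_t(y)=\norm{y}_2^2-p$, so it suffices to expand the square.

If $k$ is sparse, let $t\in\cT$ be the power of two with $k/2<t\leq k$, and put $a=a(t)$. The quantity $x^2-f_a(x)$ equals $x^2$ when $|x|<a$ and $\nu_a$ otherwise. By Lemma \ref{lem:mgf} it always lies between $0$ and $\nu_a$. As $\beta+z$ and $z$ differ in only $k$ coordinates,
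\[
F_t(\beta+z)-F_t(z)\geq\norm{\beta+z}_2^2-\norm{z}_2^2-k\nu_a ,
\]
and $k\nu_a\leq2t\{4b(t)+2\}\leq12\,r(t)$. Finally, $\log x\leq x-1$ and $b(k)\geq1$ give
\[
t\,b(t)=t\,b(k)+2t\log(k/t)\leq t\,b(k)+2(k-t)\leq(2k-t)\,b(k)\leq\tfrac32k\,b(k),
\]
so $r(t)\leq\frac32r(k)$.
\end{proof}

\begin{lemma}\label{lem:pack}
Whichever seeded intervals are flagged, the open intervals selected by ESAC are pairwise disjoint. Moreover, every flagged open interval meets a selected one that is no longer than itself.
\end{lemma}

\begin{proof}
A call on $(s,e)$ that selects $(s^*,e^*)$ passes on $(s,s^*+1)$ and $(e^*-1,e)$. These three sets partition $(s,e)$. Hence the recursion terminates and the selected intervals are disjoint.

Let $I$ be flagged. The initial call contains $I$, so there is a deepest call that contains it. This call selects an interval no longer than $I$. If that interval missed $I$, then one of the two calls it makes would contain $I$, a contradiction.
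\end{proof}

\end{document}
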